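# Logarithmic Regret without Time Synchronization in Heterogeneous Multi-Player Bandits with Non-Zero Rewards on Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-player bandit in which the mean reward of an arm depends on the player and on how many players share the arm, and each player sees only its own rewards. Magesh and Veeravalli obtained regret $O(\log^{1+\delta}T)$ for synchronized players with distinct IDs and a unique optimal matching, and left the unsynchronized problem open. We obtain regret $O(\log T)$ for a known number of identical players who have no IDs and start at arbitrary unknown times. The optimum need not be unique, and all constants are polynomial. If the optimum is unique and overloads no arm, the regret remains $O(\log T)$ when the clocks also drift arbitrarily within a known ratio. We also prove that the coefficient of $\log T$ for unsynchronized players can exceed the centralized one by an arbitrarily large factor.

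## I. Introduction

In a stochastic multi-armed bandit (MAB), a player repeatedly chooses among arms with unknown reward distributions. Its regret is the expected loss relative to the best fixed choice. Over a horizon $T$, regret of order $\log T$ is both necessary and attainable [2], [3].

### A. Multi-player multi-armed bandits

In models of spectrum access, several users share the arms, and a collision changes their rewards without necessarily erasing them. The users then have to learn the value of each arm at each occupancy. To sample an arm at occupancy $k$, a player needs exactly $k-1$ others to be there at the same moment, and logarithmic regret allows very few such meetings. They are easy to schedule with IDs and a common clock. We ask whether they can be arranged with neither.

### B. Previous related work on decentralized multi-player MABs

For synchronized players with zero rewards on collisions, Boursier and Perchet [4] used deliberate collisions to carry messages. With heterogeneous means, nearly logarithmic regret is obtained in [5]. Logarithmic regret is obtained in [6], [7], using collision sensing.

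Non-zero rewards on collisions are treated by Shi and Shen [8], with homogeneous means, a shared clock and a known separation between collided and uncollided means. The closest work is that of Magesh and Veeravalli [1], whose reward model we adopt. They prove regret $O(\log^{1+\delta}T)$ and propose removing synchronization as a further problem. Polylogarithmic regret in a related congestion model appears in [9].

Without a common clock, [4] gives logarithmic regret for players who enter at different times, and [10] gives regret $O(\sqrt{T\log T})$ for players who may also leave. These two works compete with the best assignment of the players currently present, which we do not attempt. Both assume homogeneous means, zero rewards on collisions and equal clock rates, so that no joint exploration is needed.

### C. Our contributions

1. We reduce the bound of [1] to $O(\log T)$ while removing the common start time, the IDs and the uniqueness of the optimum (Theorem 1). The players know their number. In the setting of [1], this knowledge is not needed (Corollary 1).
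2. We obtain regret $O(\log T)$ under clock drift, where the clocks may differ by an amount linear in time (Theorem 2).
3. We prove a lower bound for unsynchronized players that has no centralized counterpart. We also show that knowledge of the number of players cannot simply be dropped (Theorem 3).

The main new tool is a roll call that is inexpensive when the players are coordinated and that all of them fail when they are not. Several other ingredients are known. Elimination of matchings comes from [6], coding over noisy collisions from [8], and our exploration design is a variant of D-optimal design [11]. Sequences with small overlaps are a standard tool against unknown offsets [12], and our calls resemble beeps [13]. The count of offsets in the lower bound is familiar from radio synchronization [14].

## II. System Model

There are $K\ge2$ players and $M\ge2$ arms. For an action profile $\mathbf a\in[M]^K$, let $k(m)$ be the number of players on arm $m$. In each time slot, player $j$ earns a reward in $[0,1]$. Given the past, the players' random bits and the profile, its mean is $\mu_j(a_j,k(a_j))$. Rewards within a slot may be dependent. As in [1], $\mu_j(m,k)=0$ for $k>N$, and $K\le MN$. An arm with more than $N$ players is *overloaded*.

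Let $J(\mathbf a)=\sum_j\mu_j(a_j,k(a_j))$, $J_1=\max_{\mathbf a}J(\mathbf a)$ and $g(\mathbf a)=J_1-J(\mathbf a)$. Let $G$ be the smallest positive value of $g$, excluding the trivial case $g\equiv0$. The regret is
$$R(T)=TJ_1-\mathbb E[\text{total reward in slots }1,\dots,T].$$

Each player counts its own *steps*. Step $u$ of player $j$ starts in slot $\tau_j(u)$, where
$$1\le\tau_j(1)\le s+1,\qquad 1\le\tau_j(u+1)-\tau_j(u)\le D .$$
These times are fixed in advance, but are otherwise arbitrary and unknown. A player is absent before its first step. It holds one arm throughout each step and observes its reward in the first slot of that step. Thus $D=1$ gives unknown start times, and $D>1$ adds drift. The model of [1] has $s=0$ and $D=1$.

All players run the same program with private random bits. They know only $K,M,N$ and $D$.

Define the unknown separations
$$\gamma_j=|\mu_j(1,1)-\mu_j(1,2)|,\qquad\gamma=\min_j\gamma_j,$$
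$$\nu=\min_{j,m}\ \min_{k\le\min\{N,K-1\}}|\mu_j(m,k)-\mu_j(m,k+1)|\le\gamma .$$
The analysis in [1] identifies occupancies from their means (its Lemma 3) and reads a zero reward as an overload (its Algorithm 2). These conventions give $\nu>0$.

Some such condition is necessary. Let $K=M=N=2$, let player 1 always receive $1/2$, and let player 2 receive $1$ when alone on an unknown arm and $0$ otherwise. Player 1 acts identically for both choices of that arm, so one choice gives $R(T)\ge T/2$.

Throughout, $d=KMN$, and $c$ denotes an absolute constant that may change between occurrences.

## III. Algorithm

The policy has two versions. Version A is for $D=1$, and Version B is for any $D$. Epoch $\ell$ of a player consists of its steps in $(n,n^2]$, where $n=2^{2^\ell}$. The *state* of player $j$ consists of a home arm $h_j$, a rank $\rho_j\in[K]$, a depth $P_j$ and, in Version A, a delay $0\le\sigma_j<2n$.

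> **Algorithm 1: Policy for each player $j$**
>
> **Initialization:** Set $h_j=\rho_j=P_j=1$ and $\sigma_j=0$. Play $h_j$ whenever there is no other instruction.
>
> **For** epoch $\ell=1,2,\dots$:
> - **Synchronization phase:** Run Roll Call. While it fails, run Naming and then Roll Call again, with at most 24 Namings.
> - **Matching phase:** If a Roll Call was passed, run Algorithm 2.
> - **Exploitation phase:** Play $h_j$ until the epoch ends.

A player that cannot carry out an instruction stays home for the rest of the epoch. Set $L=8\log_2n+K$ and $Z=2^q$, and divide the epoch into *frames* as follows.

| | Version A | Version B |
|---|---|---|
| $q$ | $\lceil2^{\ell-3}\rceil$ | $\lceil\ell/2\rceil$ |
| Steps in frame $f\ge0$ | $((f+1)n,(f+2)n]$ | $((2D)^fn,(2D)^{f+1}n]$ |

Each frame has at least $n$ steps. Step $u$ occupies slots in $[u,s+Du]$. Hence, if $n\ge s$, nobody starts frame $f+1$ until everybody has started frame $f$.

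Group the frames into *zones* of seven, numbered 1 to 7 within each zone. Routines occupy successive zones, and states change only at the end of a zone. For $n\ge s$ we have:

**(Z)** While some player is in frames 2–6 of a zone, all players are in that zone. While some player is in frames 4–5, all are in frames 3–6.

Let $w$ be the largest prime with $2w^2\le n$. Bertrand's postulate gives $w\ge\sqrt n/4$ for $n\ge16$. Erdős and Turán [15] showed that
$$\Gamma=\{2wi+(i^2\bmod w):0\le i<w\}\subset[0,n)$$
has all its non-zero differences distinct. Two different translates of $\Gamma$ therefore share at most one point.

An epoch is *large* if $n\ge\max\{s,n_*\}$. Here $n_*\ge\max\{16,d\}$ is chosen so that the following hold whenever $n\ge n_*$.

- **(L1)** $Z\ge36K/G$, $4n^{-1/9}<\gamma$, and $Z\ge24/\gamma$ (in Version B, $Z\ge24/\nu$).
- **(L2)** The first two phases end before the last complete zone, and $2K^2Z^2L\le w$. Each call, Send and Play, defined below, lasts at most $n$ slots in any zone.
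- **(L3)** The inequalities (3) of Appendix A hold.

The first two phases use $O(qdZ)$ zones, and the durations in (L2) are $O(D^5MdZ^2L)$. In Version A, $Z=n^{1/8}$ for $\ell\ge3$ and there are $\lfloor(n-1)/7\rfloor$ zones. So $n_*$ is polynomial in $K,M,N,1/G,1/\gamma$. In Version B, $Z=\Theta(2^{\ell/2})$ and there are $\lfloor2^\ell/(7\log_2(2D))\rfloor$ zones, so $n_*$ is finite.

## IV. Main Results

**Theorem 1.** *Let $D=1$ and $\gamma>0$. For all start times and all $T\ge2$, Version A satisfies*
$$R(T)\le c\left(\frac{K^2MN}{G}+\frac{K^3MN}{\gamma^2}\log\frac{2K}{G}\right)\log T+C,$$
*where $C$ is polynomial in $s,K,M,N,1/G$ and $1/\gamma$.*

**Theorem 2.** *Let $D\ge1$ and $\nu>0$. Suppose that the optimal profile is unique and overloads no arm. For all clocks and all $T\ge2$, Version B satisfies*
$$R(T)\le c\left(\frac{D^2K^3MN}{G^2}+\frac{D^5K^2M^2N}{\nu^2}\log\frac{2K}{G}\right)\log T+cDKs^4+C,$$
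*where $C$ depends only on $D,K,M,N,G$ and $\nu$.*

*Proof of Theorems 1 and 2.* In Version A, call players *aligned* if they have the same value of $\tau_j(1)+\sigma_j$. Call the joint state *regular* if the ranks are distinct and

- in Version A, all players are aligned;
- in Version B, the home profile overloads no arm.

Call it *settled* if, in addition, the homes form the lexicographically first optimal profile, with coordinates ordered by rank, and
$$G/36\le K2^{-P_j}<G/6\quad\text{for all }j.\tag{1}$$

Let $\ell_0$ be the first large epoch. For $\ell\ge\ell_0$, Lemma 3 provides an event $\mathcal E_\ell$ of probability at least $1-2n^{-6}$. On this event, all players take the same branches of Algorithm 1, by Lemma 2(a). They pass some Roll Call, by Lemmas 3 and 2(c), and they end the epoch settled, by Lemma 5. This holds whatever their states were at the start of the epoch.

Charge each slot to the current epoch of player 1, and fix $\ell>\ell_0$. By the frame property and (L2), in the slots charged to $\ell$ everybody has finished the first two phases of epoch $\ell-1$, and nobody has left home in epoch $\ell+1$. On $\mathcal E_{\ell-1}\cap\mathcal E_\ell$ the epoch starts settled, and its phases contribute as follows.

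1. *Synchronization phase:* By Lemma 2(c), the first Roll Call is passed, with a parameter $W\le576L/\gamma^2$ in Version A and $W\le576L/\nu^2$ in Version B. A slot costs at most $K$, so the regret is at most $4K^3W$ and $4D^2K^2MW$, respectively.
2. *Matching phase:* By (1), the depth is $P\le\log_2(36K/G)$. Lemma 5 bounds the regret by $c(KdL/G+K^2dPW)$ and $c(D^2K^2dL/G^2+D^5KMdPW)$, respectively.
3. *Exploitation phase:* The homes are optimal and do not change, so there is no regret while everybody is home.

The total is at most $c\Lambda L$, where $\Lambda$ is the expression in parentheses in the relevant theorem.

The event $\mathcal E_{\ell-1}\cap\mathcal E_\ell$ fails with probability at most $4n^{-3}$, and at most $Dn^2$ slots are charged to $\ell$. Failures therefore contribute at most $4KD/n$, which sums to at most $cKD$.

If $\ell_T$ is the last epoch begun by slot $T$, then $2^{\ell_T}\le\log_2T$. So the values of $L$ sum to at most $16\log_2T+K\ell_T\le c\log T+K^2$. Finally, epoch $\ell_0$ ends by slot $s+D\max\{s,n_*\}^4$. Thus
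$$R(T)\le c\Lambda(\log T+K^2)+cKD\max\{s,n_*\}^4.\qquad\blacksquare$$

**Corollary 1.** *Suppose that the players are synchronized and have IDs $1,\dots,K$, as in [1], and know only that $2\le K\le MN$. If $\gamma>0$, regret $O(\log T)$ is attainable, whether or not the optimum is unique.*

The proof is in Section V-A.

**Remark 1.** For fixed $K,M,N,G$, the factor $\gamma^{-2}$ in Theorem 1 cannot in general be improved; see Theorem 3. We do not claim that the powers of $K$ and $D$ are optimal. The matching phase enumerates profiles, so we make no claim of computational efficiency.

The next two sections prove the lemmas used above. In both, the epoch is large.

## V. Synchronization Phase

Let $r_u$ be the reward a player observes in step $u$, and let $\xi_u$ be $r_u$ minus its conditional mean. Each player draws in advance a coin $\chi_u\sim\mathrm{Bernoulli}(\beta)$ for every step of the epoch, where $\beta=n^{-1/8}$.

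**Lemma 1.** *With probability at least $1-n^{-7}$, every player has*
$$\Big|\sum_uv_u\xi_u\Big|\le\Big(L\sum_u|v_u|\Big)^{1/2}\tag{2}$$
*for all of the following weights $v$ on the steps of the epoch:*

- *indicators of intervals and of translated runs of consecutive elements of $\Gamma$, with or without the factor $\chi_u$;*
- *differences of two codewords of Appendix B, placed at any step;*
- *the indicator of the steps recorded for one cell in one round of Algorithm 2.*

*Proof.* Each $v_u\in\{-1,0,1\}$ is determined before $r_u$ is drawn. By Hoeffding's lemma, $\exp(\lambda\sum v_u\xi_u-\lambda^2\sum|v_u|/8)$ is a supermartingale for every real $\lambda$. So the probability that $\sum|v_u|=b$ and (2) fails is at most $2e^{-2L}\le2n^{-23}$. Take a union bound over $b\le n^2$, at most $n^6$ weight sequences, and $K\le n$ players. ∎

Lemmas 2, 4 and 5 are deterministic statements on this event.

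### A. Roll Call

Roll Call consists of trials $i=1,\dots,q$, with $\theta=2^{-i}$ and $W=L/\theta^2$. By (2), each average of $W$ rewards used below has noise at most $\theta$.

In a trial, a player of rank $\rho$ measures two signals $X(\rho')$ and $X'(\rho')$ for every rank $\rho'\ne\rho$. It is *ready* if all $X(\rho')>10\theta$. It *passes*, and ends the Roll Call, if it is ready and all $X'(\rho')>2\theta$. It *fails* if it passes no trial.

**Version A.** A trial takes one zone. The *anchor* of player $j$ is $\sigma_j$ steps after the first step of frame 4. The first $2K^2W$ points of $\text{anchor}+\Gamma$ are split into runs of $W$ points. The runs are labelled lexicographically by $\{1,2\}\times[K]^2$.

In run $(1,\rho,\rho')$, ranks $\rho$ and $\rho'$ play arm 1 and all other ranks play arm 2. Run $(2,\rho,\rho')$ is the same, except that players who are not ready play arm 2. A player of rank $\rho$ denotes its averages in these runs by $y(\rho')$ and $y'(\rho')$, and sets
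$$X(\rho')=|y(\rho')-y(\rho)|,\qquad X'(\rho')=|y'(\rho')-y(\rho)|.$$

**Version B.** To *call* in a zone, a player visits arms $1,\dots,M$ for $DW$ steps each, starting at the beginning of frame 4. A call lasts at most $Q=D^2MW$ slots.

The other players listen from home. A listener's *baseline* is its average over the first $W$ steps of frame 2. Its signal in the zone is the largest distance between the baseline and an average over $W$ consecutive steps in frames 3–6.

A trial takes $2K$ zones. In zone $\rho'$, the players of rank $\rho'$ call, which gives $X(\rho')$. In zone $K+\rho'$, they call only if ready, which gives $X'(\rho')$.

For distinct players $j'$ and $j$, define a contrast $\delta_{j'j}$. In Version A it is $\gamma_j$. In Version B it is the absolute difference between the means of $j$ with $j'$ on and off arm $h_j$, while everybody except $j'$ is home.

**Lemma 2.** *Suppose that all players start Roll Call in the same zone, in arbitrary states.*

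*(a) Either all fail, or all pass at the same trial.*

*(b) If they pass, then the ranks are distinct and every $\delta_{j'j}>8\theta$. In Version A, all players are also aligned.*

*(c) In a regular state, they pass with $\theta\ge\gamma/24$ in Version A and $\theta\ge\nu/24$ in Version B. Somebody is away from home in at most $4K^2W$ and $4KQ$ slots, respectively.*

*Proof.* Consider a trial run by all players.

In Version A, suppose that the state is not regular, and fix a player $j$ of rank $\rho$. There are only $K$ players, so some rank $\rho'\ne\rho$ is held by nobody aligned with $j$. The players aligned with $j$ therefore act identically in runs $(1,\rho,\rho)$ and $(1,\rho,\rho')$. By (Z), every other player is home except on a different translate of $\Gamma$, which meets that of $j$ in at most one slot. So the mean of $j$ is constant over these two runs, apart from at most $K-1$ steps. Hence $X(\rho')\le2\theta+K/W\le3\theta$. As $j$ was arbitrary, nobody is ready.

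In Version B, if the ranks are not distinct, some rank is vacant. Nobody calls in its zone, so all signals there are at most $2\theta$. Again nobody is ready.

In the remaining cases, let $j'$ hold rank $\rho'$. We claim that the signal $X(\rho')$ of player $j$ is within $2\theta$ of $\delta_{j'j}$. In Version A this follows directly from (2). In Version B, (Z) shows that the baseline is measured with everybody home and that the call falls within frames 3–6 of $j$. During the call, the mean of $j$ takes at most two values, which differ by $\delta_{j'j}$. Each visit spans at least $DW$ slots, so it contains the starts of $W$ consecutive steps of $j$. One visit is to $h_j$ and another is not, which proves the claim.

In the same way, a ready player $j$ has $|X'(\rho')-\delta_{j'j}|\le2\theta$ if $j'$ is ready, and $X'(\rho')\le2\theta$ otherwise. Readiness of $j$ implies $\delta_{j'j}>8\theta$ for all $j'$. So all players pass if all are ready, and none passes otherwise. This proves (a) and (b).

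In a regular state, all contrasts are at least $\gamma$ in Version A and at least $\nu$ in Version B. Everybody is ready once $12\theta$ is below this bound, and (L1) ensures that such a trial exists. Summing the geometrically growing trial lengths proves (c). ∎

*Proof of Corollary 1.* Use Version A with the IDs as ranks, zero delays and no Naming. Replace $K$ by $MN$ in $L$ and in the labels of the runs, and enlarge $n_*$ accordingly. A player is now ready if *some* $X(\rho')>10\theta$. It lists the ranks with $X(\rho')>2\theta$, and passes if it is ready and $X'(\rho')>2\theta$ for every listed rank.

A vacant rank gives a signal of at most $2\theta$, and an occupied rank gives one within $2\theta$ of $\gamma_j$. Thus a ready player has $\gamma_j>8\theta$ and lists exactly the other players, so it knows $K$. Lemma 2 follows as before, with $4(MN)^2W$ slots in (c). The rest of the proof of Theorem 1 applies. ∎

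### B. Naming

Naming may be expensive, since it is rarely run after the early epochs. It takes one zone. Player $j$ draws $u_j$ uniformly from the first $n$ steps of frame 4. Its *beacon* is $u_j+\Gamma$ in Version A, and the $Dw$ consecutive steps starting at $u_j$ in Version B. It plays arm 1 on its beacon and whenever $\chi_u=1$, and plays arm 2 otherwise.

For a set $U$ of $w$ steps, put
$$Y(U)=\frac1{\beta w}\sum_{u\in U}\chi_ur_u .$$
Let $U_0$ be the first $w$ steps of frame 2. Call $U$ *flagged* if $|Y(U)-Y(U_0)|>2n^{-1/9}$.

**Version A.** Among the steps from the start of frame 3 to $u_j-1$, find those $u$ for which $u+\Gamma$ is flagged. Set $\rho_j$ to one plus their number. Set $\sigma_j$ to the distance from the first step of frame 3 to the earliest of them, or to $u_j$ if there is none.

**Version B.** In the same range of steps, consider the flagged intervals of length $w$. Set $\rho_j$ to one plus the largest number of them whose starts are pairwise more than $2D^2w$ steps apart. Set $h_j=\lceil\rho_j/N\rceil$.

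In both versions the rank is capped at $K$.

**Lemma 3.** *There is an event $\mathcal E_\ell$ of probability at least $1-2n^{-6}$ on which Lemma 1 holds and at least one of the 24 scheduled Namings, if run by all players, produces a regular state.*

The proof is in Appendix A.

## VI. Matching Phase

### A. Description of the Matching Phase Algorithm

After Roll Call, the players share $\theta$ and $W$, and they index profiles by rank. They use two routines, constructed in Appendix B.

**Lemma 4.** *After a passed Roll Call, the following operations succeed.*

*(a) **Send** delivers a number in $\{0,\dots,Z\}$ from a specified rank to all players. Somebody is away from home in at most $KW$ slots in Version A, and at most $Q$ slots in Version B.*

*(b) **Play**$(\mathbf a,b)$ lets every player record $b$ rewards drawn under profile $\mathbf a$. In Version A it consists of exactly $b$ slots of $\mathbf a$. In Version B, somebody is away from home in at most $4D^3Q+D^2b$ slots.*

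A *cell* is a triple in $[K]\times[M]\times[N]$, so there are $d$ cells. Profile $\mathbf a$ *uses* the cells $(\rho,a_\rho,k(a_\rho))$ with $k(a_\rho)\le N$. Put $\epsilon_p=K2^{-p}$ and $b_p=4KdL/\epsilon_p^2$. All choices below follow a fixed rule common to the players.

> **Algorithm 2: Matching phase**
>
> The player $j$ of rank 1 Sends $P=\min\{P_j,q\}$. Set $S=[M]^K$.
>
> **For** rounds $p\in\{1,\dots,P\}\cup\{q\}$ in increasing order, while $|S|>1$:
> 1. Let $E$ be the set of cells used by profiles in $S$. Choose a distribution $\pi$ on $S$ maximizing $\sum_{e\in E}\log x_e$, where $x_e=\pi(\mathbf a\text{ uses }e)$. By Carathéodory's theorem, take $\pi$ with at most $d+1$ support points.
> 2. Play$(\mathbf a,\lceil b_p\pi(\mathbf a)\rceil)$ for each support point $\mathbf a$.
> 3. For each cell in $E$, its owner rounds the average recorded in this round to the nearest multiple of $1/Z$ and Sends it.
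> 4. Let $\hat J(\mathbf a)$ be the sum of these values over the cells used by $\mathbf a$. Remove from $S$ every $\mathbf a$ with $\hat g(\mathbf a):=\max_S\hat J-\hat J(\mathbf a)>4\epsilon_p$.
>
> Take the lexicographically first profile of $S$ as the home profile. Let $\hat G$ be the smallest value of $\hat g$ with which a profile was removed. Set every $P_j$ to the least $p\ge1$ with $12\epsilon_p<\hat G$, or to 1 if nothing was removed.

Jumping from round $P$ to round $q$ keeps the number of messages bounded even when several profiles are optimal.

### B. Analysis of the Matching Phase Algorithm

**Lemma 5.** *Under the hypotheses of the relevant theorem, Algorithm 2 ends in a settled state. If it also starts in one, its regret is at most $c(KdL/G+K^2dPW)$ in Version A and $c(D^2K^2dL/G^2+D^5KMdPW)$ in Version B.*

*Proof.* By Lemma 4, all players hold the same $S$ throughout. At $\pi$, the derivative of $\sum_e\log x_e$ toward any $\mathbf a\in S$ is non-positive. Hence the sum of $1/x_e$ over the cells used by $\mathbf a$ is at most $|E|\le d$. Cell $e$ is sampled at least $b_px_e$ times. By (2) and the Cauchy–Schwarz inequality,
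$$|\hat J(\mathbf a)-J(\mathbf a)|\le\sqrt{KdL/b_p}+\frac K{2Z}\le\epsilon_p .$$

By induction, no optimal profile is removed and $|\hat g-g|\le2\epsilon_p$ on $S$. The survivors of round $p$ have $g\le6\epsilon_p$. Since $6\epsilon_q<G$, the final set $S$ is exactly the set of optimal profiles.

A removed profile has $\hat g/2\le g\le3\hat g/2$, so $2G/3\le\hat G\le2G$. The new depth $p$ satisfies $12\epsilon_p<\hat G\le24\epsilon_p$, which gives (1). The state is regular by Lemma 2(b) and, in Version B, by the assumption on the optimum. It is therefore settled.

Now suppose that the initial state is settled. By (1), only optimal profiles survive round $P$, and $\epsilon_P\ge G/36$.

In Version A, round $p\le P$ plays at most $b_p+d+1$ slots, each with gap at most $12\epsilon_p$. These rounds cost at most $c(KdL/G+Kd)$ in total. A further round plays only optimal profiles. There are at most $1+(P+1)d$ Sends, each costing at most $K^2W$.

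In Version B, the optimum is unique, so the loop stops by round $P$. The Plays and Sends take at most $c(D^2b_P+D^3dPQ)$ slots, each costing at most $K$. Substituting for $b_P$ and $Q$ completes the proof. ∎

## VII. Lower Bounds

Take $D=1$, $K=N=2$, $M=3$ and independent Bernoulli rewards. Call a policy *tolerant* if every such instance with $\nu>0$ and a unique optimum has a constant $C$ for which
$$R(T)\le C(1+s)^C\sqrt T$$
for all $T$ and all start times. Both of our versions are tolerant.

For $0\le\gamma\le1/8$, define the instance $I_\gamma$ by
$$\mu_j(m,1)=\begin{cases}1/2,&m=j,\\1/4,&m\ne j,\end{cases}\qquad\mu_j(m,2)=\mu_j(m,1)-\gamma .$$
Here $G=1/4$. A central controller running UCB [3] on the nine profiles has regret at most $c\log T$ for every $\gamma$.

**Theorem 3.** *(a) Let $0<\gamma\le1/8$. Every tolerant policy, even with IDs and shared random bits, satisfies on $I_\gamma$ with simultaneous starts*
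$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac1{2400\gamma^2}.$$

*(b) Consider a program with private random bits that is given neither an ID nor the number of players. If it is tolerant when run by two players, then its regret is not $O(\log T)$ on some one-player instance.*

*Proof.* We first record a change of measure. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ slots under two instances with the same start times. Call a reward *perturbed* if its two means lie in $[1/8,1/2]$ and differ by $\gamma$. Suppose that, on an event $F$, at most $4H$ rewards are perturbed and all others have equal means.

Let $\lambda$ be the product of the likelihood ratios of the perturbed rewards, and let $V$ be their number. Under $\mathbb P'$, each ratio has conditional second moment at most $1+10\gamma^2$. Hence $\mathbb E'[\lambda^2(1+10\gamma^2)^{-V}]\le1$. Since $\mathbb P(F)=\mathbb E'[\lambda\mathbf 1_F]$, the Cauchy–Schwarz inequality gives
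$$\mathbb P'(F)\ge e^{-40\gamma^2H}\,\mathbb P(F)^2.\tag{$*$}$$

(a) Let $H=\lceil8R(T)\rceil$. Let $F$ be the event that each player $j$ is off arm $j$ in at most $H$ of its first $T$ steps. By Markov's inequality, $F$ has probability at least $1/2$ under $I_\gamma$. On $F$, at most $2H$ slots contain a collision. By $(*)$, $F$ has probability at least $e^{-40\gamma^2H}/4$ under $I_0$.

Under $I_0$ the players do not affect each other, so the joint law of their step sequences does not depend on their start times. On $F$, at most $H^2$ delays of player 2 bring both players to arm 3 together within $T$ slots.

Let $F'$ be the event that, in the first $T$ slots, each player $j$ plays other arms than $j$ at most $H$ times and the players never meet on arm 3. Averaging over the delays $0,\dots,2H^2$ yields a delay $s\le2H^2$ for which $F'$ has probability at least $e^{-40\gamma^2H}/8$ under $I_0$.

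Obtain $I'_\gamma$ from $I_\gamma$ by setting $\mu_1(3,2)=\mu_2(3,2)=3/4$. This instance has $\nu=\gamma$ and the unique optimum $(3,3)$, and every slot without that profile costs at least $1/2$. Apply $(*)$ to $I_0$, $I'_\gamma$ and $F'$, with delay $s$. Tolerance gives
$$\frac T{128}\,e^{-120\gamma^2H}\le C(1+2H^2)^C\sqrt T,$$
where $C$ does not depend on $T$. For large $T$, this is impossible if $H\le\ln T/(300\gamma^2)$. This proves (a).

(b) Let $R_j(T)$ be the regret of a lone player with means $\mu_j(\cdot,1)$, and set $H=\lceil8(R_1(T)+R_2(T))\rceil$. Under $I_0$, each player behaves as if alone, so $F$ has probability at least $1/2$. The rest of the argument gives $\liminf H/\ln T\ge1/(300\gamma^2)$ for every $\gamma\in(0,1/8]$. Hence $(R_1(T)+R_2(T))/\ln T\to\infty$. ∎

**Remark 2.** In $I'_\gamma$, sharing arm 3 raises its mean. Neither our model nor that of [1] requires the means to decrease with occupancy.

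## VIII. Conclusion

Heterogeneous players with non-zero rewards on collisions can attain logarithmic regret without IDs or a common clock. Under the conditions of Theorem 2, their clocks need not even run at the same rate. Tolerating unknown start times can cost order $\gamma^{-2}\log T$, a term that a central controller avoids. For drifting clocks, we leave open the cases of an unknown drift bound and of tied or overloaded optima, and whether the additive constant can be made polynomial.

## Appendix A. Naming: Proof of Lemma 3

Condition (L3) consists of
$$\frac{3\sqrt{wL}+K}{\beta w}+K\beta+K\sqrt{\frac{DL}w}\le n^{-1/9},\qquad\frac{6K^2D^3w}n\le n^{-1/4}.\tag{3}$$
The left sides are $O(K\sqrt{DL}\,n^{-1/8})$ and $O(K^2D^3n^{-1/2})$. So both inequalities hold once $n$ exceeds a polynomial in $K$ and $D$.

*Estimates.* Fix a player $j$ and a set $U$ in frames 2–6 of a zone, where $U$ is an interval of length $w$ or a translate of $\Gamma$. Let $o_u$ indicate that the current coin of some other player equals 1 in slot $\tau_j(u)$. The clocks are fixed in advance, so $(o_u)$ is independent of the coins of $j$. Each coin of another player is current at the start of at most $D$ steps of $j$. With sums over $U$, Hoeffding's inequality gives
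$$\Big|\sum(\chi_u-\beta)\Big|\le\sqrt{wL},\qquad\sum\chi_uo_u\le\beta\sum o_u+\sqrt{wL},\qquad\sum o_u\le K(\beta w+\sqrt{DwL}),$$
except with probability $(K+3)e^{-2L}$. There are at most $2Kn^2$ pairs $(j,U)$, so these bounds hold for all of them with probability at least $1-n^{-7}$.

Suppose that everybody runs Naming in this zone. Suppose also that exactly $b\in\{0,1\}$ beacons of other players are on at the start of all but at most $K$ steps of $U$. In a non-exceptional step with $\chi_u=1$ and $o_u=0$, the mean of $j$ is $\mu_j(1,1+b)$. Therefore
$$\beta w\,|Y(U)-\mu_j(1,1+b)|\le\Big|\sum\chi_u\xi_u\Big|+\Big|\sum(\chi_u-\beta)\Big|+\sum\chi_uo_u+K .$$
By (2) and (3), $|Y(U)-\mu_j(1,1+b)|\le n^{-1/9}$. By (Z), no beacon is on during $U_0$. Since $\gamma>4n^{-1/9}$, the set $U$ is flagged if $b=1$ and is not flagged if $b=0$.

*Separation.* Call a Naming *separated* if its beacons start pairwise more than $5D^3w$ slots apart. Each start is uniform on $n$ distinct slots, so separation fails with probability at most $\binom K2(10D^3w+1)/n\le n^{-1/4}$.

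A failed Roll Call has a fixed length. The zones of the 24 Namings are therefore fixed, and their beacons may be drawn independently in advance. At least one Naming is separated with probability at least $1-n^{-6}$. Let $\mathcal E_\ell$ be the intersection of this event, the coin bounds and the event of Lemma 1. It remains to consider a separated Naming.

*Version A.* Every beacon that precedes that of $j$ starts within frames 3–4 of $j$. A translate $u+\Gamma$ meets each beacon in at most one slot unless their starts coincide. So the flagged steps are exactly the starts of the earlier beacons, and the ranks are distinct. Every player measures $\sigma_j$ up to the same slot, namely the start of the first beacon. Thus $\tau_j(1)+\sigma_j$ does not depend on $j$.

*Version B.* Every flagged interval contains a step that starts during an earlier beacon. A beacon lasts at most $D^2w$ slots, so two intervals meeting the same beacon in this way start at most $2D^2w$ steps apart. Hence $\rho_j-1$ is at most the number of earlier beacons.

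Conversely, each earlier beacon ends before the next one starts and spans at least $Dw$ slots. It therefore contains the starts of $w$ consecutive steps of $j$, which form a flagged interval. Such intervals in different beacons start more than $4D^3w$ slots apart, hence more than $4D^2w$ steps apart.

So $\rho_j-1$ equals the number of earlier beacons, and the ranks are distinct. Since $K\le MN$, the homes $\lceil\rho_j/N\rceil$ are valid and overload no arm. ∎

## Appendix B. Matching Phase: Proof of Lemma 4

### A. Version A

By Lemma 2(b), the anchors coincide. Play$(\mathbf a,b)$ takes one zone, in which everybody plays $\mathbf a$ for $b$ steps from the anchor.

For Send, fix $Z+1$ codewords in $\{0,1\}^W$ at pairwise distance at least $W/4$. They can be chosen greedily, because a Hamming ball of radius $W/4$ contains at most a fraction $e^{-W/8}\le n^{-4}$ of all words.

Send takes one zone. Starting at the anchor, the sender addresses the other ranks in turn, for $W$ steps each. The receiver plays arm 1. The sender plays arm 1 where its codeword $z$ equals 1, and arm 2 elsewhere. Everybody else plays arm 2.

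Let the receiver $j$ have rank $\rho$, and let the sender have rank $\rho'$. From the passed trial, the receiver takes the midpoint $\bar y$ of $y(\rho)$ and $y(\rho')$, and the sign $\kappa$ of $y(\rho')-y(\rho)$. Since $\gamma_j>8\theta$, $\kappa$ is the sign of $\mu_j(1,2)-\mu_j(1,1)$. Also, $\bar y$ is within $\theta$ of the midpoint of these two means.

The receiver decodes to the codeword $z'$ that maximizes $\kappa\sum_uz'_u(r_u-\bar y)$. If $z'$ differs from $z$ in $b\ge W/4$ positions, then (2) gives
$$\kappa\sum_u(z_u-z'_u)(r_u-\bar y)\ge b(\gamma_j/2-\theta)-\sqrt{bL}\ge b(\gamma_j/2-3\theta)>0 .$$
So the decoding is correct.

### B. Version B

Send takes $Z+1$ zones, and the sender calls in the zone indexed by its number. By Lemma 2(b) and the proof of Lemma 2, every listener has a signal above $6\theta$ in that zone and at most $2\theta$ in the others.

Play$(\mathbf a,b)$ takes one zone, in which rank 1 calls. The caller is *triggered* at the first step of its call. A listener is triggered at the last step of the first window of $W$ steps in frames 3–6 whose average differs from its baseline by more than $2\theta$.

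Number each player's steps from its trigger, which is step 0, and put $Q'=3D^2Q+Db$. The player plays its arm of $\mathbf a$ in steps $Q,\dots,Q'-1$. It records the rewards of steps $2DQ,\dots,2DQ+b-1$.

Let the call start in slot $t_0$. Everybody is home until then, so no trigger precedes $t_0$. Hence nobody moves to $\mathbf a$ before $t_0+Q$, and the call is undisturbed. As in Lemma 2, every listener is then triggered at a step that starts in $[t_0,t_0+Q)$. So step $v$ of every player starts in
$$[\,t_0+v,\ t_0+Q+Dv\,).$$

It follows that everybody has moved to $\mathbf a$ by slot $t_0+2DQ$, and that nobody leaves it before slot $t_0+Q'$. Every recorded step starts in $[t_0+2DQ,\,t_0+Q')$, so its reward is drawn under $\mathbf a$. Everybody is home again by slot $t_0+Q+DQ'\le t_0+4D^3Q+D^2b$. By (L2) and (Z), all of this happens within the zone. ∎
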